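# Hold and Compare: How Analog Memory Limits 1-bit Compressive Sensing Under an Unknown Non-linearity

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sparse signal can be recovered from measurements distorted by an unknown increasing function by recording whether each measurement exceeds its predecessor. This takes one comparator and one analog register. We determine how far the scheme can be improved with $w$ registers. Consider $M$ noiseless Gaussian measurements of a fixed $K$-sparse unit vector in $\mathbb R^N$, where $K\ge2$, $s=K\log(eN/K)$, $M\ge Cs$, and $1\le w<M$. If the comparisons are fixed in advance, the minimax error is of order $s/(wM)$. If the encoder may use the measurement matrix and its earlier bits to choose which samples to hold, it is of order $s^2/(\min\{w,s\}M^2)$. Thus scheduling a single register squares the error, and no schedule does better. With only $L$ rows of look-ahead, we determine the error up to a factor $\sqrt{\log(eM/s)}$. For every measurement matrix, the error is at least of order $K^2/(\min\{w,K\}M^2)$. The main lower bound combines a coding argument with Kingman's inequality for queues.

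**Index Terms**—1-bit compressive sensing, unknown non-linearity, analog memory, adaptive quantization, minimax lower bounds

## I. INTRODUCTION

Fast analog front ends often distort their input in ways that are hard to calibrate. If the distortion is increasing, however, it cannot change which of two samples is larger. An acquisition system built on comparisons therefore needs no model of the distortion.

Boufounos used this observation to recover sparse signals from distorted compressive sensing (CS) measurements [1]. Laska, Wen, Yin, and Baraniuk describe a particularly economical version [2, eq. (7)], in which each sample is compared with the previous one. The resulting bits fit the 1-bit CS framework [3], and their restricted-step shrinkage algorithm is formulated to cover this case.

Comparing more pairs should improve the accuracy, but a sample can take part in a later comparison only while it is held in analog form. Adjacent comparisons need one sample-and-hold register. Comparing all pairs of $M$ samples needs $M-1$.

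In this paper, we determine the accuracy that $w$ registers can provide. Put $s=K\log(eN/K)$. For $M\ge Cs$ noiseless Gaussian measurements, $K\ge2$, and $1\le w<M$, the minimax errors for recovering a fixed signal are as follows, up to absolute constants.

| How the held samples are chosen | Error |
|---|---|
| In advance | $\dfrac{s}{wM}$ |
| From past bits and the whole matrix | $\dfrac{s^2}{\min\{w,s\}M^2}$ |
| From past bits and rows up to $L$ steps ahead | $\dfrac{s}{(w+L)M}+\dfrac{s^2}{\min\{w,s\}M^2}$ |

In the last row, our lower bound loses a factor $\sqrt{\log(eM/s)}$ in the first term.

The scheme in [2] is therefore order-optimal among fixed one-register schedules. With a digital controller, the same register and comparator achieve $(s/M)^2$ in place of $s/M$. A fixed schedule needs about $M/s$ registers to match this. About $s$ scheduled registers are as good as holding every sample. These gains depend on look-ahead, since feedback alone gains at most the square root of a logarithm.

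Section II defines the model. Section III reviews earlier work, and Section IV explains the connection with queues. Section V gives the algorithms, and Section VI gives the lower bounds. Section VII discusses what remains open. Proofs are in the appendices.

## II. TERMINOLOGY

Throughout, $2\le K\le N$, $1\le w<M$, and $s=K\log(eN/K)$. Logarithms are natural. The letters $c,C$ denote positive absolute constants whose values may change, and $\operatorname{sgn}(0)=1$.

The set of $K$-sparse unit vectors in $\mathbb R^N$ is $\Sigma_K$. The map $\mathcal T$ keeps the $K$ entries of largest magnitude and normalizes the result, with $\mathcal T(0)=e_1$. We write $\|v\|_{(2K)}=\max_{|S|\le2K}\|v_S\|_2$.

The matrix $\Phi$ has rows $\varphi_1,\dots,\varphi_M$. It is *Gaussian* if its entries are independent $\mathcal N(0,1)$ variables. For $x\in\Sigma_K$, the samples
$$z_j=f(y_j),\qquad y_j=\langle\varphi_j,x\rangle,$$
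arrive in order, where $f$ is unknown and strictly increasing.

A *$w$-register encoder* holds, at time $j$, the samples indexed by a set $R_j$, where
$$R_1=\emptyset,\qquad R_{j+1}\subseteq R_j\cup\{j\},\qquad |R_j|\le w. \tag{1}$$
At time $j$ it emits the bits
$$b_{ij}=\operatorname{sgn}(z_j-z_i)=\operatorname{sgn}\langle\varphi_j-\varphi_i,x\rangle,\qquad i\in R_j. \tag{2}$$
The list $b$ of all emitted bits is the *transcript*. It does not depend on $f$. A *decoder* maps $(\Phi,b)$ to an estimate $\hat x$.

The encoder is *fixed* if the sets $R_j$ depend on neither $\Phi$ nor the bits. It has *look-ahead* $L\in\{0,1,\dots,\infty\}$ if $R_j$ is a function of the bits emitted before time $j$ and the rows of index at most $j-1+L$. Look-ahead concerns only the matrix, never future samples, so a stored matrix gives $L=\infty$. Digital memory and computation are unrestricted.

For Gaussian $\Phi$, the *minimax error* of a class of encoders is the infimum of those $\varepsilon$ for which some encoder in the class and some decoder satisfy
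$$\mathbb P\{\|\hat x-x\|_2\le\varepsilon\}\ge2/3\quad\text{for each }x\in\Sigma_K.$$
We denote it by $\mathcal E_{\rm fix}(w)$ for fixed encoders and by $\mathcal E_L(w)$ for look-ahead $L$.

## III. BACKGROUND ON COMPRESSIVE SENSING

### A. 1-bit compressive sensing

In 1-bit CS one observes $\operatorname{sgn}(\Phi x)$ [3]. Jacques et al. proved that $m$ fixed hyperplanes leave a worst-case error of order at least $K/m$ for large $m$, and that Gaussian hyperplanes attain this up to logarithms [4]. Plan and Vershynin gave guarantees for convex programs [5], [6]. Iterative hard thresholding is now known to attain $K/m$ up to logarithms [7], [8].

### B. Recovery from comparisons

A natural decoder for (2) is
$$\min_v\|v\|_1\quad\text{s.t.}\quad b_{ij}\langle\varphi_j-\varphi_i,v\rangle\ge0\ \ (i\in R_j,\ j\le M),\qquad\|v\|_2=1. \tag{3}$$
For $R_j=\{j-1\}$, this is program (7) of [2]. Disjoint adjacent pairs give independent 1-bit measurements, so [4], [7], [8] yield error $K/M$ up to logarithms with one register. This is the best earlier one-register guarantee that we know.

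The use of orderings to eliminate an unknown link goes back at least to Han [9]. The closest work on rates is frame permutation quantization, by Nguyen, Goyal, and Varshney [10]. Their simulations indicate error of order $M^{-2}$ in fixed dimension when all pairs are used, which corresponds to our endpoint $w=M-1$. Kane et al. study adaptive comparisons among points that all remain accessible [11]. Our subject is the dependence on storage and look-ahead.

### C. Alternative frameworks

Sigma-Delta quantizers achieve higher powers of $1/M$ as their analog memory grows [12]. Adaptive thresholds achieve exponential decay [13]. Both use the numerical values of the measurements, so their guarantees do not apply under an arbitrary unknown $f$. We do borrow from [13] the strategy of halving the error in successive batches, and from [13], [14] the use of dither to estimate a magnitude.

Constraint (1) is essentially the storage model that Munro and Paterson introduced for selection and sorting [15]. Memory–sample tradeoffs for regression, such as [16], limit digital memory instead.

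## IV. BACKGROUND ON QUEUEING BOUNDS

The following heuristic suggests the rates. Suppose that $x$ is known to accuracy $\delta$. A comparison is informative only if the predicted values of its two samples differ by about $\delta$ or less, which holds for a fraction $\delta$ of all pairs. Halving the error takes about $s$ informative comparisons. A fixed schedule makes about $wM\delta$ of them, so it stalls at $\delta\approx s/(wM)$.

An encoder that knows $\Phi$ can locate informative pairs beforehand. There are about $M\ell\delta$ such pairs at time lag at most $\ell$, and serving them all takes about $M\ell^2\delta$ units of register time. Only $wM$ units are available. The best choice is $\ell\approx\sqrt{w/\delta}$, which gives $M\sqrt{w\delta}$ informative comparisons. Progress now stalls at $\delta\approx s^2/(wM^2)$.

To prove a bound for all schedules, we charge a rent for each step that a sample is held, and credit the sample with the code length of its comparisons. Its best possible profit is the maximum of a random walk with negative drift. Such a maximum is the stationary waiting time of a queue.

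**Kingman's inequality** [17]. *Let $Y_1,Y_2,\dots$ be i.i.d. with negative mean and finite variance. Then*
$$\mathbb E\sup_{n\ge0}\sum_{j=1}^nY_j\le\frac{\operatorname{Var}Y_1}{2|\mathbb EY_1|}. \tag{4}$$

## V. THE HOLD-AND-COMPARE ALGORITHMS

### A. Fixed schedule

The first algorithm holds the most recent samples. As in [5], it replaces the sphere constraint by a linear one.

> **Algorithm 1: Fixed schedule**
>
> **S0 Hold.** Set $R_j=\{i\ge1:j-w\le i<j\}$.
>
> **S1 Find a rough direction.** Set $q=\mathcal T\big(\sum_{k\le M/2}b_{2k-1,2k}(\varphi_{2k}-\varphi_{2k-1})\big)$.
>
> **S2 Enforce consistency.** Solve (3) with $\|v\|_2=1$ replaced by $\langle q,v\rangle=1$. Return $v/\|v\|_2$, or $e_1$ if this linear program is infeasible.

### B. Schedule with look-ahead

The second algorithm uses a *pairing rule* with integer parameters $(B,G,\ell)$, where $G$ divides $B$. Divide $[0,1)$ into $B$ equal bins, and arrange the bins into $G$ groups of equal size. Given numbers $g_i$, cut their indices into windows of $\ell$ consecutive indices. For each window and each group, select the lexicographically first pair $i<j$ in the window, if there is one, for which $g_i,g_j$ lie in a common bin of the group.

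The selected pairs are disjoint, and they depend only on which bins contain the $g_i$. Each window has at most $G$ of them.

Below, $C_1,C_2$ are sufficiently large absolute constants.

> **Algorithm 2: Schedule with look-ahead $L$**
>
> **S0 Set parameters.** If $L\le w$, run Algorithm 1 and stop. Otherwise replace $w$ by $\min\{w,\lfloor s\rfloor\}$ and put
> $$B_k=200\cdot2^kw,\quad \ell_k=\min\{L+1,\lfloor\sqrt{wB_k}\rfloor\},\quad n_k=\lceil C_2(s+J-k)\rceil.$$
> Round $k$ occupies $\lceil300n_kB_k/\ell_k^2\rceil$ new windows of length $\ell_k$. Here $J$ is the largest integer for which $M_0=\lceil C_1s\rceil$ initial samples and rounds $0,\dots,J-1$ fit into $M$ samples.
>
> **S1 Initialize.** Run Algorithm 1 on the first $M_0$ samples. Apply $\mathcal T$ to its output to obtain $v^0$. Perform S2 and S3 for $k=0,\dots,J-1$.
>
> **S2 Schedule.** Apply the pairing rule $(B_k,w,\ell_k)$ to the predictions $g_i=\langle\varphi_i,v^k\rangle$ in round $k$. For each selected pair $(i,j)$, hold $z_i$ until $z_j$ arrives.
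>
> **S3 Update.** Let $P_k$ be the orthogonal projection onto $(v^k)^\perp$. Summing over the first $n_k$ selected pairs, or all of them if there are fewer, set
> $$v^{k+1}=\mathcal T\Big(v^k+\frac1{4B_kn_k}\sum b_{ij}P_k(\varphi_j-\varphi_i)\Big).$$
>
> **S4 Stop.** Return $v^J$.

Each window uses at most $w$ registers and needs look-ahead at most $\ell_k-1\le L$. The small predicted gap $g_j-g_i$ acts as a dither. It comes from the measurements themselves, so $f$ cannot alter it.

### C. Recovery guarantees

**Theorem 1.** *Let $\Phi$ be Gaussian, let $M\ge Cs$, and fix $x\in\Sigma_K$. Each of the following holds with probability at least $1-e^{-s}$.*

*(a) The output of Algorithm 1, and every global minimizer of (3) for the same schedule, satisfy*
$$\|\hat x-x\|_2\le\frac{Cs}{wM}.$$

*(b) The output of Algorithm 2 satisfies*
$$\|\hat x-x\|_2\le\frac{Cs}{(w+L)M}+\frac{Cs^2}{\min\{w,s\}M^2}.$$

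The proof, in Appendix A, shows that the pairing rule finds enough close pairs and that each round halves the error bound.

## VI. LOWER BOUNDS

### A. Gaussian measurements

Our main result limits every schedule and every decoder.

**Theorem 2.** *Let $\Phi$ be Gaussian and $M\ge s$. Then*
$$\text{(a)}\quad\mathcal E_{\rm fix}(w)\ge\frac{cs}{wM},\qquad\qquad\text{(b)}\quad\mathcal E_\infty(w)\ge\frac{cs^2}{\min\{w,s\}M^2},$$
$$\text{(c)}\quad\mathcal E_L(w)\ge\frac{cs}{(w+L)M\sqrt{\log(eM/s)}}\quad(L<\infty).$$

Since $\mathcal E_L\ge\mathcal E_\infty$, Theorems 1 and 2 give the table in Section I. The proof is in Appendix B. It draws $x$ from $e^{cs}$ separated signals at distance about $t$ from $e_1$. The key estimate is that, for $wt\le1$, every transcript has conditional entropy $O(M\sqrt{wt})$ given $\Phi$.

### B. Arbitrary measurements

Designing the matrix can save at most logarithmic factors.

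**Theorem 3.** *Let $M\ge K$. There is a distribution on $\Sigma_K$ such that, for every $\Phi\in\mathbb R^{M\times N}$, every $w$-register encoder with unlimited look-ahead, and every decoder,*
$$\mathbb P_x\Big\{\|\hat x-x\|_2\le\frac{cK^2}{\min\{w,K\}M^2}\Big\}\le\frac12.$$

In particular, when $N=O(K)$, $M\ge Cs$, and $L=\infty$, Gaussian matrices are order-optimal among all matrices. Counting all $\binom M2$ hyperplanes as in [4] gives only $K/M^2$. The improvement comes from counting only those sets of hyperplanes that can occur in a single schedule.

### C. Arbitrary digitizers

One might try to replace the comparator by a fine quantizer and store its output digitally. This does not help if the guarantee must hold for all $f$.

**Proposition 1.** *Let $\Phi$ be Gaussian. Consider a device that holds unmodified samples subject to (1). At time $j$ it emits a symbol from a fixed finite alphabet, given by any measurable function of $\Phi$, its earlier symbols, and $(z_i)_{i\in R_j\cup\{j\}}$. The set $R_j$ is a function of $\Phi$ and the earlier symbols.*

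*Suppose that, for each $x\in\Sigma_K$, with probability at least $2/3$, a decoder has error at most $\varepsilon$ simultaneously for all strictly increasing $f$. Then $\varepsilon\ge\mathcal E_\infty(w)$. If the sets $R_j$ are fixed, then $\varepsilon\ge\mathcal E_{\rm fix}(w)$.*

The proof applies the Ramsey argument of Moran, Snir, and Manber [18]. Theorem 3 and Proposition 1 are proved in Appendix C.

## VII. DISCUSSION

We have determined the minimax error for fixed schedules and for unlimited look-ahead. For finite look-ahead, a factor $\sqrt{\log(eM/s)}$ remains. It cannot simply be deleted from Theorem 2(c): Appendix C shows that this lower bound is attained when $K=N=2$, $w=1$, and $L=0$.

Our upper bounds concern a fixed signal, exact comparisons, and registers that do not leak. The constants have not been optimized. Noise and leakage should both limit the value of holding a sample for a long time, and the corresponding tradeoffs remain open. We also do not know whether a designed matrix can attain Theorem 3 when $N\gg K$.

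## APPENDIX A: ANALYSIS OF THE ALGORITHMS

### A. Lemmas

**Lemma 1.** *Let $\ell\ge2$ and $\ell^2\le BG$. Apply the pairing rule to independent $\mathcal N(0,1)$ variables in at least $300nB/\ell^2$ windows. With probability at least $1-e^{-n/4}$, at least $n$ pairs are selected.*

*Proof.* Every bin has probability between $0.24/B$ and $0.4/B$. Fix a window and a group, and let $Z$ count the pairs lying in a common bin of that group. Its mean $\mu$ satisfies
$$0.0144\,\frac{\ell^2}{BG}\le\mu\le0.08.$$
Two pairs can be identical, disjoint, or overlapping. Separating these cases and using $\ell\le B$ gives
$$\mathbb EZ^2\le\mu+\mu^2+2\mu\ell\,\frac{0.4}{B}\le2\mu.$$
Hence $\mathbb P\{Z>0\}\ge\mu^2/\mathbb EZ^2\ge\mu/2$. The expected total number of selected pairs is therefore at least $2n$.

Bin counts are negatively associated. This property is preserved by increasing functions of disjoint sets of counts and by independent unions, and it implies the usual Chernoff bounds [19]. The indicators $1_{\{Z>0\}}$ are such functions. Their sum falls below half its mean with probability at most $e^{-2n/8}$. ∎

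**Lemma 2.** *(i) For $x\in\Sigma_K$, $\beta>0$, and $r\in\mathbb R^N$,*
$$\|\mathcal T(r)-x\|_2\le\frac4\beta\|r-\beta x\|_{(2K)}.$$

*(ii) Let $(a_k,\sigma_k)$, $k\le n$, be independent pairs, where $\sigma_k\in\{\pm1\}$ and $a_k$ is centered Gaussian with covariance at most $2I$. Put $\bar a=n^{-1}\sum_k\sigma_ka_k$. For $\tau>0$, with probability at least $1-e^{-\tau}$,*
$$\|\bar a-\mathbb E\bar a\|_{(2K)}\le C\sqrt{(s+\tau)/n}.$$

*Proof.* (i) The case $r=0$ is immediate. Otherwise let $r'$ be the best $K$-term approximation of $r$, and let $S=\operatorname{supp}r'\cup\operatorname{supp}x$. Then $\|r'-r_S\|_2\le\|\beta x-r_S\|_2$, so $\|r'-\beta x\|_2\le2\|r-\beta x\|_{(2K)}$. Normalization multiplies this bound by at most $2/\beta$.

(ii) For a unit vector $u$, we have $|\sigma_k\langle a_k,u\rangle|=|\langle a_k,u\rangle|$. These variables are thus independent and uniformly sub-Gaussian, so
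$$\mathbb P\{\langle\bar a-\mathbb E\bar a,u\rangle>\zeta\}\le e^{-cn\zeta^2}.$$
Take a union bound over $1/2$-nets of the unit spheres of all coordinate subspaces of dimension $\min\{2K,N\}$. Together these nets have at most $e^{Cs}$ points. ∎

**Lemma 3.** *Let $v,x\in\Sigma_K$ be fixed, with $\|v-x\|_2\le\delta:=1/(200B)$ and $B\ge200$. Run one round of Algorithm 2 from $v$ on fresh Gaussian rows, with parameters $(B,w,\ell)$ and $n\ge C(s+\tau)$. With probability at least $1-2e^{-\tau}$, the new estimate has error at most $\delta/2$.*

*Proof.* By Lemma 1, at least $n$ pairs are selected except with probability $e^{-\tau}$. Condition on bin labels for which this happens.

Put $\alpha=\langle x,v\rangle\in[1/2,1]$, and write $x/\alpha=v+u$. Then $u\perp v$ and $\|u\|_2\le2\delta$. Let $P$ project onto $v^\perp$. For a selected pair, put
$$\gamma=g_j-g_i,\qquad a=P(\varphi_j-\varphi_i).$$
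Then $a\sim\mathcal N(0,2P)$ is independent of $\gamma$, different pairs are independent, and
$$b_{ij}=\operatorname{sgn}(\gamma+\langle a,u\rangle).$$

The variables $g_i,g_j$ are i.i.d. on their common bin, with density between $Be^{-1/B}$ and $Be^{1/B}$. Thus $\gamma$ has an even density $\rho$ satisfying
$$e^{-2/B}B(1-B|\zeta|)\le\rho(\zeta)\le e^{2/B}B\qquad(\zeta\in\mathbb R). \tag{5}$$
We have $\mathbb E[b_{ij}\mid a]=2\int_0^{\langle a,u\rangle}\rho$. Gaussian integration by parts gives
$$\mathbb E[b_{ij}a]=4u\,\mathbb E\rho(\langle a,u\rangle)=:4B\theta u.$$
Since $B\,\mathbb E|\langle a,u\rangle|\le2\sqrt2/200$ and $B\ge200$, (5) implies $|\theta-1|\le0.03$.

Let $\bar a$ be the average of $b_{ij}a$ over the $n$ pairs. Lemma 2(i), with $\beta=1/\alpha\ge1$, bounds the new error by
$$4\Big\|\frac{\bar a}{4B}-u\Big\|_{(2K)}\le0.24\,\delta+200\,\delta\,\|\bar a-\mathbb E\bar a\|_{(2K)}.$$
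By Lemma 2(ii), this is at most $\delta/2$ except with probability $e^{-\tau}$. ∎

### B. Proof of Theorem 1(a)

We prove the claim with failure probability at most $e^{-s}/2$. Put
$$n=\lceil Cs\rceil,\qquad \ell=w+1,\qquad G=B=\lfloor M\ell/(600n)\rfloor.$$
For $M\ge600n$, we have $B\ge\ell$ and $\lfloor M/\ell\rfloor\ge300nB/\ell^2$.

For the analysis only, apply Lemma 1 to $y_1,\dots,y_M$. It supplies $n$ disjoint pairs, all of which the encoder compares. For the $k$th pair, put $a_k=b_{ij}(\varphi_j-\varphi_i)$. Almost surely $0<\langle a_k,x\rangle\le1/B$. Given $y$, the projections of the $a_k$ onto $x^\perp$ are independent centered Gaussians with covariance $2I$ on that space.

Let
$$D=\{u\perp x:\|u\|_2=1,\ \|u\|_1\le6\sqrt K\}.$$
For a standard Gaussian vector $g$, we have $\mathbb E\sup_{u\in D}\langle g,u\rangle\le C\sqrt s$ by [6, Lemma 2.3]. Write $\zeta_-=\max\{-\zeta,0\}$, so that $\mathbb E\langle a_k,u\rangle_-=1/\sqrt\pi$ for $u\in D$. Symmetrization and contraction [20] give
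$$\mathbb E\sup_{u\in D}\Big(\frac1{\sqrt\pi}-\frac1n\sum_k\langle a_k,u\rangle_-\Big)\le C\sqrt{s/n}.$$
The supremum is $\sqrt{2/n}$-Lipschitz in the underlying standard Gaussians. Since $1/\sqrt\pi>1/2$, Gaussian concentration shows that, except with probability $e^{-cn}$,
$$\frac1n\sum_k\langle a_k,u\rangle_-\ge\frac12\quad\text{for all }u\in D. \tag{6}$$

The summands defining $q$ have mean $2x/\sqrt\pi$. By Lemma 2, $\langle q,x\rangle\ge1/2$ except with probability $e^{-s}/4$. With large enough constants, all these events hold together with probability at least $1-e^{-s}/2$.

Let $v=\alpha x+h$, with $h\perp x$, solve either program. Define $d$ as follows.

- For the linear program, put $d=v-x/\langle q,x\rangle$. Then $d\perp q$, which gives $\|d\|_2\le\|h\|_2/\langle q,x\rangle\le2\|h\|_2$.
- For (3), put $d=v-\operatorname{sgn}(\alpha)x$. Then $\|d\|_2\le\sqrt2\|h\|_2$.

In both cases $v-d$ is $K$-sparse and $\|v\|_1\le\|v-d\|_1$. Hence $\|d\|_1\le2\sqrt K\|d\|_2$. Since $h=d-\langle d,x\rangle x$,
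$$\|h\|_1\le3\sqrt K\|d\|_2\le6\sqrt K\|h\|_2.$$

If $h=0$, consistency forces $\alpha>0$, and the estimate is exact. Otherwise $h/\|h\|_2\in D$. Consistency gives $\langle a_k,h\rangle_-\le\max\{\alpha,0\}/B$ for every $k$. By (6), $\alpha>0$ and $\|h\|_2/\alpha\le2/B$. Therefore
$$\big\|v/\|v\|_2-x\big\|_2\le2/B\le Cs/(wM).\qquad∎$$

### C. Proof of Theorem 1(b)

If $L\le w$, part (a) suffices. Otherwise, after S0 we have $w\le s$ and $L>w$. For large $C_1$, part (a) and Lemma 2(i) give
$$\|v^0-x\|_2\le\frac1{200B_0}$$
except with probability $e^{-s}/2$.

The estimate $v^k$ depends only on rows preceding round $k$. We may therefore apply Lemma 3 conditionally in each round, with $\tau=s+J-k+2$. The failure probabilities sum to less than $e^{-s}/2$. On the remaining event, $\|v^J-x\|_2\le1/(200B_J)$.

It remains to bound $B_J$. Since $\ell_k^2\le wB_k\le n_kB_k$, the length of round $k$ is at most
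$$\frac{301n_kB_k}{\ell_k}\le301n_k\Big(\frac{B_k}L+2\sqrt{\frac{B_k}w}\Big).$$
Also $\sum_{m\ge1}(s+m)2^{-m/2}\le Cs$. For any value of $J$, the rounds thus occupy at most $Cs(B_J/L+\sqrt{B_J/w})$ samples.

We may assume $M\ge2M_0$. By maximality of $J$,
$$Cs\Big(\frac{2B_J}{L}+\sqrt{\frac{2B_J}{w}}\Big)>\frac M2.$$
Hence $B_J\ge c\min\{LM/s,\ wM^2/s^2\}$. The result follows because $L$ exceeds the original $w$ and $\lfloor s\rfloor\ge s/2$. ∎

## APPENDIX B: THE GAUSSIAN LOWER BOUNDS

### A. Lemmas

We write $H$ for Shannon entropy.

**Lemma 4.** *There are an absolute constant $c_0>0$ and a finite set $U$ of $(K-1)$-sparse unit vectors orthogonal to $e_1$ with the following property. Let $0<t\le1$, let $u$ be uniform on $U$ and independent of $\Phi$, and put*
$$x=\frac{e_1+tu}{\sqrt{1+t^2}}. \tag{7}$$
*If $H(b\mid\Phi)<c_0s$, then every decoder satisfies $\mathbb P\{\|\hat x-x\|_2\le t/6\}<2/3$.*

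*Proof.* Put $k=K-1$ and $m=\lfloor(N-1)/k\rfloor$. Choose $k$ disjoint blocks of $m$ coordinates from $\{2,\dots,N\}$. Consider the $(2m)^k$ vectors that have one entry $\pm k^{-1/2}$ in each block and zeros elsewhere.

At most $2^{0.55k}(2m)^{k/8}$ of them differ from a given one in fewer than $k/8$ blocks. Greedy selection gives a set $U$ with pairwise distances at least $1/2$ and $|U|\ge(2m)^{k/4}$. Since $2m\ge\max\{2,N/K\}$, we have $|U|\ge2$ and $\log|U|\ge cs$.

The signals (7) are more than $t/3$ apart. A decoder that violates the conclusion therefore identifies $u$ with probability at least $2/3$. By data processing,
$$H(b\mid\Phi)\ge I(u;b,\Phi)\ge\operatorname{kl}\big(2/3\,\|\,1/|U|\big)\ge c\log|U|,$$
where $\operatorname{kl}$ is binary relative entropy. The last inequality holds because $\operatorname{kl}(2/3\,\|\,1/n)/\log n$ is positive for all $n\ge2$ and tends to $2/3$. ∎

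For the rest of this appendix, $x$ has the distribution (7). Put $g_i=\langle\varphi_i,e_1\rangle$ and $\xi_i=\langle\varphi_i,u\rangle$. These $2M$ variables are independent standard Gaussians.

An adaptive encoder might favor samples with unusually large $|\xi_i|$. We handle these by describing each $\xi_i$ coarsely before describing the transcript. For $A\ge1$, let $\eta_i$ be the multiple of $A$ nearest to $\xi_i$, and put $r_i=\xi_i-\eta_i$. Then
$$|r_i|\le\min\{|\xi_i|,A/2\}.$$
We also allow $A=\infty$, meaning $\eta_i=0$. For all $i<j$, whether compared or not, define $b_{ij}$ by the formula in (2), and put
$$\Delta_{ij}=\frac{g_j-g_i}{t}+\eta_j-\eta_i,\qquad d_{ij}=r_j-r_i.$$
Then
$$b_{ij}=\operatorname{sgn}(\Delta_{ij}+d_{ij}),\qquad|d_{ij}|\le\min\{A,|\xi_i|+|\xi_j|\}. \tag{8}$$

**Lemma 5.** *Let $Q_{ij}$ be probability distributions on $\{\pm1\}$ determined by $(\Phi,\eta)$. For every encoder,*
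$$H(b\mid\Phi)\le CMe^{-A^2/16}+\mathbb E\sum_j\sum_{i\in R_j}\log\frac1{Q_{ij}(b_{ij})}.$$

*Proof.* For integers $m\ne0$, we have $p_m:=\mathbb P\{\eta_i=mA\}\le e^{-m^2A^2/8}$. Use $-p\log p\le\sqrt p$ for these terms, and $-p_0\log p_0\le1-p_0$ for $m=0$. This gives
$$H(\eta_i)\le2\sum_{m\ne0}\sqrt{p_m}\le Ce^{-A^2/16}.$$

Given $\Phi$, the encoder is a finite decision tree. Answering each comparison at random according to $Q_{ij}$ defines a distribution on its transcripts. This distribution assigns probability $\prod_j\prod_{i\in R_j}Q_{ij}(b_{ij})$ to $b$. Entropy is at most cross-entropy, so the expectation in the statement bounds $H(b\mid\Phi,\eta)$. Finally, $H(b\mid\Phi)\le H(\eta)+H(b\mid\Phi,\eta)$. ∎

**Lemma 6.** *Take $Q_{ij}(\sigma)=(1+e^{-\sigma\Delta_{ij}})^{-1}$, and put $X_{ij}=-\log Q_{ij}(b_{ij})$. For $i<j$,*
$$\mathbb EX_{ij}\le3t,\qquad\mathbb EX_{ij}^2\le Ct,\qquad\mathbb E[X_{ij}\mid g_i,\xi_i]\le2tA^2.$$
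*Given $(g_i,\xi_i)$, the variables $(X_{ij})_{j>i}$ are i.i.d.*

*Proof.* Omit the subscripts. By (8), $b\Delta<0$ implies $|\Delta|\le|d|$. Thus
$$0\le X\le e^{-|\Delta|}+|\Delta|\,1_{\{|\Delta|\le|d|\}}.$$
Given $(g_i,\xi_i,\xi_j)$, the number $d$ is fixed and $\Delta$ has density at most $t/\sqrt{2\pi}\le t/2$. Integration gives
$$\mathbb E[X\mid g_i,\xi_i,\xi_j]\le\tfrac t2(2+d^2),\qquad\mathbb E[X^2\mid g_i,\xi_i,\xi_j]\le t(1+|d|^3).$$
The bound $|d|\le|\xi_i|+|\xi_j|$ yields the first two inequalities, and $|d|\le A$ yields the third. Once $(g_i,\xi_i)$ is fixed, $X_{ij}$ is the same function of $(g_j,\xi_j)$ for every $j>i$. ∎

### B. Proof of Theorem 2

In each case we choose $t\le1$ so that $H(b\mid\Phi)<c_0s$ for every encoder in the class. By Lemma 4, the minimax error is then at least $t/6$.

*Part (a).* A fixed schedule compares at most $wM$ predetermined pairs. Lemmas 5 and 6 with $A=\infty$ give $H(b\mid\Phi)\le3twM$. Take $t=cs/(wM)$.

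*Part (b).* For any encoder, summing over all pairs with $A=\infty$ gives $H(b\mid\Phi)\le3tM^2/2$. Hence $\mathcal E_\infty(w)\ge cs/M^2$. It remains to prove the bound $cs^2/(wM^2)$.

Assume $wt\le1$, and choose
$$A^2=(wt)^{-1/2},\qquad\lambda=4tA^2.$$
Here $\lambda$ is the rent from Section IV. The best possible profit of sample $i$ is
$$V_i=\max_{0\le n\le M-i}\ \sum_{j=i+1}^{i+n}(X_{ij}-\lambda).$$
By (1), the times $j$ with $i\in R_j$ form an interval $i+1,\dots,i+m_i$, possibly empty. Moreover $\sum_im_i=\sum_j|R_j|\le wM$. Thus, for every realization and every schedule,
$$\sum_j\sum_{i\in R_j}X_{ij}\le\lambda wM+\sum_iV_i. \tag{9}$$
The right side does not depend on the schedule.

We have $V_M=0$. For $i<M$, condition on $(g_i,\xi_i)$. By Lemma 6, the increments in $V_i$ are i.i.d. with mean at most $-\lambda/2$. Inequality (4) gives
$$\mathbb E[V_i\mid g_i,\xi_i]\le\frac{\mathbb E[X_{i,i+1}^2\mid g_i,\xi_i]}{\lambda}.$$
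Hence $\mathbb EV_i\le Ct/\lambda\le C/A^2$. Combining (9) with Lemma 5, and using $e^{-A^2/16}\le16/A^2$, we obtain
$$H(b\mid\Phi)\le CM\big(wtA^2+A^{-2}\big)\le CM\sqrt{wt}.$$
Take $t=cs^2/(wM^2)$. The condition $wt\le1$ holds because $M\ge s$.

*Part (c).* Define
$$R'_j=R_{j-L}\cup\{i\ge1:j-L\le i<j\},$$
where $R_m=\emptyset$ for $m\le0$. By (1), $R_j\subseteq R'_j$, and $|R'_j|\le w+L$. By the definition of look-ahead and induction on time, $R'_j$ is determined by $u,\varphi_1,\dots,\varphi_{j-1}$.

Let $Q_{ij}$ be uniform if $|\Delta_{ij}|\le A$, and concentrated on $\operatorname{sgn}\Delta_{ij}$ otherwise. By (8), the code length of $b_{ij}$ is $(\log2)1_{\{|\Delta_{ij}|\le A\}}$.

Given $u,\varphi_1,\dots,\varphi_{j-1},\xi_j$, the variable $g_j$ remains standard Gaussian. Thus $|\Delta_{ij}|\le A$ has conditional probability at most $At$. Summing over $R'_j$ in Lemma 5 gives
$$H(b\mid\Phi)\le CMe^{-A^2/16}+(w+L)MAt.$$
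Choose $A$ to be a sufficiently large constant times $\sqrt{\log(eM/s)}$, so that the first term is below $c_0s/2$. Then take $t=cs/((w+L)MA)$. ∎

## APPENDIX C: OTHER MATRICES AND DEVICES

### A. Proof of Theorem 3

Put $d=K-1$. Let $u$ be uniform in the unit ball of $\operatorname{span}(e_2,\dots,e_K)$, and let $x=(e_1+u)/\|e_1+u\|_2$. Each comparison returns the sign of an affine function
$$F_{ij}(u)=\langle\varphi_j-\varphi_i,e_1+u\rangle.$$
We count the transcripts of positive probability.

*Step 1: sets of compared pairs.* Call a set of pairs *admissible* if some schedule satisfying (1) compares all of them. Consider an admissible set of $m\le d$ pairs. Its multisets of left and right endpoints can each be chosen in at most $\binom{M+d}{d}$ ways.

Given both multisets, assign left endpoints in increasing order of the right endpoint $j$. A candidate is an index $i<j$ whose multiplicity is not yet exhausted. Every candidate belongs to some pair $(i,j')$ with $j'\ge j$, so it lies in $R_j$. There are therefore at most $\min\{w,d\}$ candidates at each step. The number of admissible $m$-sets is at most
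$$\binom{M+d}{d}^2\min\{w,d\}^d. \tag{10}$$

*Step 2: transcripts.* We use the standard lowest-vertex method for counting cells [21]. Enclose the ball in a simplex. For each transcript of positive probability, choose a point in the open ball that produces it and at which no nonconstant $F_{ij}$ vanishes.

Add a small generic constant to each nonconstant $F_{ij}$. This preserves the transcripts of the chosen points. It also ensures that any of the resulting hyperplanes and facet hyperplanes that share a point have linearly independent normals.

Each transcript now defines a full-dimensional polytope: the intersection of the simplex with the closed half-spaces of its nonconstant comparisons. Different transcripts give disjoint interiors. Choose a linear functional that takes distinct values at all vertices of the arrangement.

The lowest vertex of one of these polytopes lies on exactly $d$ hyperplanes, all of which are among its defining constraints. Of the $2^d$ local orthants at this vertex, only one has the vertex as its unique lowest point. The vertex therefore determines the transcript.

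The vertex is specified by a subset of the $d+1$ facets and an admissible set of the complementary size. By (10), the number of transcripts is at most
$$2^{d+1}\Big(\frac{2eM}{d}\Big)^{2d}\min\{w,d\}^d\le\Big(\frac{C\min\{w,K\}M^2}{K^2}\Big)^d.$$

*Step 3: volume.* On unit vectors with $x_1\ge1/\sqrt2$, the map $x\mapsto x/x_1$ is $4$-Lipschitz. The points $u$ whose signals lie within $\varepsilon$ of one estimate thus lie in a ball of radius $8\varepsilon$. They have probability at most $(8\varepsilon)^d$. Summing over transcripts bounds the success probability by
$$\big(C\varepsilon\min\{w,K\}M^2/K^2\big)^d,$$
which is at most $1/2$ for the stated $\varepsilon$. ∎

### B. Proof of Proposition 1

Fix $\Phi$. For each $k\le w+1$, color every $k$-subset of $\{1,\dots,n\}$ by a table of symbols. The table lists what the device would emit for every time $j$, every symbol history with $|R_j|+1=k$, and every order in which these $k$ numbers could be assigned to $R_j\cup\{j\}$.

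The number of colors is bounded independently of $\Phi$. By the finite Ramsey theorem, for large $n$ there is an $M$-element set $S$ on which the color depends only on $k$. Take the lexicographically first such set, which makes the choice measurable in $\Phi$.

When the samples are distinct elements of $S$, each symbol is determined by $\Phi$, the earlier symbols, and the relative order of the samples in $R_j\cup\{j\}$. A comparison encoder knows this order, because any two of these samples were compared when the later one arrived. It can therefore simulate the device on such inputs, with the same sets $R_j$.

Almost surely the $y_i$ are distinct, and then some strictly increasing $f$ maps them onto $S$. The simulated decoder returns exactly the original decoder's output for this $f$. Its error is thus at most $\varepsilon$ with probability at least $2/3$. A fixed schedule remains fixed under the simulation. ∎

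### C. Sharpness of Theorem 2(c) in the plane

Let $K=N=2$, $w=1$, and $L=0$, and let $M$ be large. By Theorem 1(a), the first third of the samples gives an estimate $v$ with $\|v-x\|_2\le C/M$, with probability at least $1-e^{-2}$.

With probability $1-o(1)$, the second third contains a row satisfying
$$|\langle\varphi_i,v\rangle|\le1,\qquad\sqrt{\log M}\le\|\varphi_i\|_2\le2\sqrt{\log M},$$
since each row qualifies with probability $M^{-1/2-o(1)}$. Hold the first such sample until the end. For a unit vector $x^\perp$ orthogonal to $x$, we have $|y_i|\le2$ and $|\langle\varphi_i,x^\perp\rangle|\ge\frac12\sqrt{\log M}$.

The hyperplane of each comparison in the last third cuts the line $\{x+\zeta x^\perp\}$ at
$$\zeta_j=\frac{y_j-y_i}{\langle\varphi_i-\varphi_j,x^\perp\rangle}.$$
Given the held row, these points are independent. For $\varepsilon\le1/\sqrt{\log M}$, each of the intervals $(0,\varepsilon)$ and $(-\varepsilon,0)$ contains $\zeta_j$ with probability at least $c\varepsilon\sqrt{\log M}$. To see this, restrict to $|\langle\varphi_j,x^\perp\rangle|\le1$ and note that the density of $y_j$ is bounded below on $[-3,3]$.

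For $\varepsilon=C/(M\sqrt{\log M})$, both intervals are cut with probability at least $0.99$. Every consistent unit vector is then within $\varepsilon$ of $x$. The total success probability exceeds $2/3$, so $\mathcal E_0(1)\le C/(M\sqrt{\log M})$. ∎

## REFERENCES

[1] P. Boufounos, "Reconstruction of sparse signals from distorted randomized measurements," in *Proc. ICASSP*, 2010.

[2] J. Laska, Z. Wen, W. Yin, and R. Baraniuk, "Trust, but verify: Fast and accurate signal recovery from 1-bit compressive measurements," *IEEE Trans. Signal Process.*, 2011.

[3] P. Boufounos and R. Baraniuk, "1-bit compressive sensing," in *Proc. CISS*, 2008.

[4] L. Jacques, J. Laska, P. Boufounos, and R. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Trans. Inform. Theory*, 2013.

[5] Y. Plan and R. Vershynin, "One-bit compressed sensing by linear programming," *Comm. Pure Appl. Math.*, 2013.

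[6] Y. Plan and R. Vershynin, "Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach," *IEEE Trans. Inform. Theory*, 2013.

[7] N. Matsumoto and A. Mazumdar, "Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing," *J. ACM*, 2024.

[8] J. Chen and M. Yuan, "Optimal quantized compressed sensing via projected gradient descent," arXiv:2407.04951.

[9] A. Han, "Non-parametric analysis of a generalized regression model: The maximum rank correlation estimator," *J. Econometrics*, 1987.

[10] H. Nguyen, V. Goyal, and L. Varshney, "Frame permutation quantization," *Appl. Comput. Harmon. Anal.*, 2011.

[11] D. Kane, S. Lovett, S. Moran, and J. Zhang, "Active classification with comparison queries," in *Proc. FOCS*, 2017.

[12] R. Saab, R. Wang, and Ö. Yılmaz, "Quantization of compressive samples with stable and robust recovery," *Appl. Comput. Harmon. Anal.*, 2018.

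[13] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters, "Exponential decay of reconstruction error from binary measurements of sparse signals," *IEEE Trans. Inform. Theory*, 2017.

[14] K. Knudson, R. Saab, and R. Ward, "One-bit compressive sensing with norm estimation," *IEEE Trans. Inform. Theory*, 2016.

[15] J. I. Munro and M. Paterson, "Selection and sorting with limited storage," *Theoret. Comput. Sci.*, 1980.

[16] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," in *Proc. STOC*, 2019.

[17] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, 1962.

[18] S. Moran, M. Snir, and U. Manber, "Applications of Ramsey's theorem to decision tree complexity," *J. ACM*, 1985.

[19] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Structures Algorithms*, 1998.

[20] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

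[21] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.
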